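\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\de}{{\rm de}}
\newcommand{\lca}{{\rm lca}}

\title[Tree models obey a maximum principle]{Brownian motion tree models obey a~maximum~principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sturmfels, Uhler and Zwiernik described the concentration matrices of a Brownian motion tree model by binomial equations and inequalities. We give a short elementary proof of their theorem. The constraints are obtained by completing squares, and their sufficiency follows from a maximum principle for graph Laplacians. The argument treats all trees and all boundary points at once.
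\end{abstract}

\maketitle

\section{Introduction}

A Brownian motion tree model, in the sense of Felsenstein \cite{Fel}, describes a continuous trait that drifts along the branches of a phylogeny and is observed at the leaves. Its covariance matrices form a polyhedral cone. Their inverses were characterized by Sturmfels, Uhler and Zwiernik \cite{SUZ}. This paper gives a simpler proof of that characterization.

We use the notation of \cite{SUZ}. Fix a tree $\tilde T$ with leaf set $X=\{0,1,\ldots,n\}$, $n\geq 2$, whose inner vertices have degree at least three. Rooting it at $0$ gives a directed tree $T$ with vertex set $V\cup\{0\}$. For $v\in V$, let $\de(v)$ be the set of leaves at or below $v$. We write $\lca(i,j)$ for the lowest common ancestor of the leaves $i,j$, and $\overline{ij}$ for the path joining them in $\tilde T$. Two paths \emph{meet} if they share a vertex.

Numbers $(t_v)_{v\in V}$ determine a symmetric $n\times n$ matrix $\Sigma$ with entries $\sigma_{ij}=t_{\lca(i,j)}$. These matrices form a linear space $\cL_T$ of dimension $|V|$. Put $t_0=0$, and call $\theta_v=t_v-t_u$ the \emph{length} of the edge $u\to v$. We write $\Sigma=\Sigma_\theta$. The model is the cone
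$$
\cL_{T,\geq}\;=\;\{\,\Sigma_\theta \,:\, \theta_v\geq 0 \text{ for all } v\in V\,\}.
$$
Let $\cL_{T,\geq}^{-1}$ be the set of inverses of its nonsingular members. Let $\cL_T^{-1}$ be the complex Zariski closure of the corresponding set for $\cL_T$.

A symmetric matrix $K=(\kappa_{ij})$ has unique coordinates $p_{ij}=p_{ji}$ such that
\begin{equation}\label{eq:form}
y^{\top}Ky\;=\sum_{0\leq i<j\leq n}p_{ij}\,(y_i-y_j)^2\qquad\text{for all $y\in\RR^n$, where } y_0=0.
\end{equation}
Explicitly, $p_{ij}=-\kappa_{ij}$ for $1\leq i<j\leq n$, and $p_{0i}=\sum_{j=1}^n\kappa_{ij}$. Let $I_{\tilde T}\subset\CC[p]$ be the ideal generated by the binomials $p_{ik}p_{jl}-p_{il}p_{jk}$, where $i,j,k,l\in X$ are distinct and the paths $\overline{ij}$ and $\overline{kl}$ share no edge.

\begin{example}\label{ex:running}
Let $n=4$, and let $T$ have the edges $0\to6$, $6\to3$, $6\to4$, $6\to5$, $5\to1$ and $5\to2$. This tree is not binary. Its model consists of the matrices
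$$
\Sigma=\begin{bmatrix} t_1&t_5&t_6&t_6\\ t_5&t_2&t_6&t_6\\ t_6&t_6&t_3&t_6\\ t_6&t_6&t_6&t_4\end{bmatrix}
\qquad\text{with}\quad t_1,t_2\geq t_5\quad\text{and}\quad t_3,t_4,t_5\geq t_6\geq 0.
$$
Two of the generators of $I_{\tilde T}$ are $p_{13}p_{24}-p_{14}p_{23}$ and $p_{01}p_{34}-p_{03}p_{14}$. \hfill\qed
\end{example}

The equations of the model are given by \cite[Theorem 1.2]{SUZ}:

\begin{theorem}\label{thm:toric}
In the coordinates $p_{ij}$, the variety $\cL_T^{-1}$ is toric, and its ideal is $I_{\tilde T}$.
\end{theorem}

The main theorem of \cite{SUZ} determines the set $\cL_{T,\geq}^{-1}$ itself. We restate it as Theorem~\ref{thm:main}. The only earlier proof we know is the original one. It reduces to binary trees and relies on Theorem~\ref{thm:toric}, which is proved there by factoring minors and comparing initial monomials. The inequalities are derived from a trek expansion of determinants \cite{DST} and a cancellation among pairs of trek systems. For the converse, leaves are deleted one at a time, with five cases at each step, until a computation for $n\leq3$ applies. Later work such as \cite{BCEMR,CMR} takes the toric description as an input.

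Our proof of Theorem~\ref{thm:main} rests on two short lemmas, one for each inclusion. In Section~\ref{sec:models} we integrate out the inner vertices of the tree, leaving a chosen vertex for last. This exhibits all constraints at that vertex. In Section~\ref{sec:max} we prove the converse by applying a maximum principle to the columns of $K^{-1}$. Neither step involves determinants, a reduction to binary trees, or Theorem~\ref{thm:toric}. We recover that theorem by a dimension count in Section~\ref{sec:toric}, which is not needed for the main result.

\section{Tree models and their conductances}\label{sec:models}

Four distinct leaves span a subtree of $\tilde T$, called a \emph{quartet}. There are three ways to pair up these leaves. The quartet is \emph{trivalent}, of type $ij|kl$, if $\overline{ij}$ and $\overline{kl}$ are disjoint. In that case the two paths meet in each of the other two pairings. If the paths meet in all three pairings, then the quartet is a \emph{star}. Here is \cite[Theorem 2.6]{SUZ}.

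\begin{theorem}\label{thm:main}
For every tree $T$, a real symmetric matrix $K$ lies in $\cL_{T,\geq}^{-1}$ if and only if it is positive definite, all its coordinates $p_{ij}$ are nonnegative, and
\begin{equation}\label{eq:quartets}
\begin{array}{ll}
p_{ik}p_{jl}\,=\,p_{il}p_{jk}\,=\,p_{ij}p_{kl}&\quad\text{if $i,j,k,l$ span a star quartet},\\[2pt]
p_{ik}p_{jl}\,=\,p_{il}p_{jk}\,\leq\,p_{ij}p_{kl}&\quad\text{if they span a trivalent quartet $ij|kl$}.
\end{array}
\end{equation}
\end{theorem}

Both lines of (\ref{eq:quartets}) say that a pairing whose paths meet attains the minimum of the three products. Hence (\ref{eq:quartets}) is equivalent to a single family of inequalities:
\begin{equation}\label{eq:meet}
p_{ik}p_{jl}\,\leq\,p_{ij}p_{kl}\qquad\text{whenever $i,j,k,l\in X$ are distinct and $\overline{ik}$ meets $\overline{jl}$}.
\end{equation}

We recall the random variables behind the model. Let $Y_0=0$, and let the increments $Y_v-Y_u$ along the edges $u\to v$ be independent centered Gaussians with variances $\theta_v\geq0$. The covariance of $Y_i$ and $Y_j$ is the sum of the lengths of the edges from $0$ to $\lca(i,j)$. Thus $(Y_1,\ldots,Y_n)$ has covariance matrix $\Sigma_\theta$. The inequalities (\ref{eq:meet}) have the following source.

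\begin{lem}\label{lem:star}
Suppose that all edge lengths are positive, and let $K=\Sigma_\theta^{-1}$. For each inner vertex $v$ there are numbers $q_0,\ldots,q_n\geq0$ such that
$$
p_{ij}\,\geq\,q_iq_j\quad\text{for all $i\neq j$,}\qquad\text{with equality if $v$ lies on $\overline{ij}$.}
$$
\end{lem}

\begin{proof}
The vector $(Y_u)_{u\in V}$ has a density proportional to $\exp(-Q/2)$, where
$$
Q\;=\;\sum_{\{r,s\}}c_{rs}\,(y_r-y_s)^2,\qquad y_0=0.
$$
The sum is over pairs of distinct vertices, with $c_{rs}=1/\theta_s$ for an edge $r\to s$ and $c_{rs}=0$ for nonadjacent $r,s$. We integrate out the variable of an inner vertex $w$. The sum $c_w=\sum_{r\neq w} c_{rw}$ is positive, since the density is integrable. Completing the square, with $\bar y=\sum_{r\neq w} c_{rw}y_r/c_w$, gives
$$
\sum_{r\neq w} c_{rw}(y_r-y_w)^2\;=\;c_w(y_w-\bar y)^2+\sum_{\{r,s\}\not\ni w}\frac{c_{rw}c_{sw}}{c_w}\,(y_r-y_s)^2.
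$$
So the density of the remaining variables has the same form, with the new coefficients
\begin{equation}\label{eq:mesh}
c_{rs}+c_{rw}c_{sw}/c_w.
\end{equation}

At the start, all $c_{rs}$ are nonnegative, and $c_{rs}=0$ whenever $r$ and $s$ lie in different components of $\tilde T- v$. Both properties survive (\ref{eq:mesh}) if $w\neq v$, because $w$ cannot share a component with both $r$ and $s$. Now eliminate all inner vertices other than $v$, call the resulting coefficients $c'_{rs}$, and then eliminate $v$. What remains is the density of $(Y_1,\ldots,Y_n)$, whose quadratic form is (\ref{eq:form}). Therefore
$$
p_{ij}\;=\;c'_{ij}+q_iq_j,\qquad\text{where}\quad q_i=c'_{iv}/\sqrt{c'_v}.
$$
Here $c'_{ij}\geq0$, and $c'_{ij}=0$ if $v$ lies on $\overline{ij}$.
\end{proof}

\begin{cor}\label{cor:necessary}
Every $K\in\cL_{T,\geq}^{-1}$ is positive definite and satisfies $p_{ij}\geq0$ and (\ref{eq:meet}).
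\end{cor}

\begin{proof}
The matrix $K=\Sigma_\theta^{-1}$ is the inverse of a covariance matrix, so it is positive definite. For the inequalities we may assume, by continuity, that all edge lengths are positive. Lemma~\ref{lem:star} gives $p_{ij}\geq0$. If $\overline{ik}$ and $\overline{jl}$ meet at $v$, then $v$ is an inner vertex, and the lemma gives $\,p_{ik}p_{jl}=q_iq_jq_kq_l\leq p_{ij}p_{kl}$.
\end{proof}

\begin{example}
In Example~\ref{ex:running}, give each edge length $1$ and take $v=6$. Eliminating the vertex $5$ leaves $c'_{12}=c'_{16}=c'_{26}=1/3$ and $c'_{06}=c'_{36}=c'_{46}=1$. Hence $(q_0,\ldots,q_4)=(3,1,1,3,3)/\sqrt{33}$. We find $p_{12}=1/3+q_1q_2$, and $p_{ij}=q_iq_j$ for all other pairs. \hfill\qed
\end{example}

\begin{rem}
If the $c_{rs}$ are read as electrical conductances, then (\ref{eq:mesh}) is the classical star-mesh transformation, or Kron reduction \cite{DB}. The same formula is used in \cite[Section 5]{SUZ} to delete a leaf. The sign of $p_{ij}$ is known from the theory of ultrametric matrices \cite{MMS,VN}. The inequalities (\ref{eq:meet}) can also be viewed as instances of the nonnegativity of circular minors for planar networks \cite{CIM}.
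\end{rem}

\section{Toric ideals from paths}\label{sec:toric}

Theorem~\ref{thm:toric} follows from Corollary~\ref{cor:necessary} once we know that $I_{\tilde T}$ is a toric ideal. This combinatorial fact is taken as known in \cite{SUZ}; compare \cite[Remark 4.3.11]{MS}. We state it with the parametrization of \cite[Proposition 3.1]{BCEMR}. For completeness, a proof for arbitrary trees is included at the end of the section.

\begin{lem}\label{lem:paths}
The ideal $I_{\tilde T}$ is the kernel of the monomial map $\,p_{ij}\mapsto\prod_{e\in\overline{ij}}z_e$, where there is one variable $z_e$ for each edge $e$ of $\tilde T$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:toric}]
By Lemma~\ref{lem:paths}, the ideal $I_{\tilde T}$ is prime and its affine variety has dimension at most $|V|$. By Corollary~\ref{cor:necessary}, its generators vanish at $\Sigma_\theta^{-1}$ for all positive $\theta$. These $\theta$ are Zariski dense, so the variety of $I_{\tilde T}$ contains $\cL_T^{-1}$. The latter has dimension $|V|$ because matrix inversion is injective. Hence the two varieties are equal, and the prime ideal $I_{\tilde T}$ is their vanishing ideal.
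\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:paths}]
View a monomial in the $p_{ij}$ as a multiset of paths. Its image records how often each edge is used. Both terms of a generator use the four legs of the quartet once and its middle path twice, so $I_{\tilde T}$ lies in the kernel. It remains to show that monomials $M,M'$ with the same image are congruent modulo $I_{\tilde T}$.

Two paths $\overline{ik},\overline{jl}$ through an inner vertex $v$ can be cut at $v$ and reglued to $\overline{il},\overline{jk}$, provided neither new path doubles back at $v$. Such a \emph{swap} preserves the class of a monomial. Indeed, if the four leaves are distinct, then their quartet is a star or $ij|kl$. Otherwise $i=j$ or $k=l$, and nothing changes. By induction on the degree, it suffices to create in $M$, by swaps, one given path $\pi$ of $M'$.

Some path $\alpha$ of $M$ starts at the same leaf as $\pi$. Suppose they first part at $v$, where $\pi$ takes the edge $f$ and $\alpha$ takes the edge $g$. Then $M$ has a path $\beta$ that uses $f$. The number of paths through $v$ that avoid $g$ is determined by the image: it is half the total multiplicity of the edges at $v$, minus that of $g$. As $\pi$ is such a path in $M'$, there is such a path $\gamma$ in $M$. Note that $\beta,\gamma\neq\alpha$. If $\beta$ uses $g$ and $\gamma$ avoids $f$, then we swap $\beta$ and $\gamma$ at $v$. In any case we now have a path that uses $f$ and avoids $g$. Swapping it with $\alpha$ gives a path that follows $\pi$ for at least one more edge. Repeating this produces $\pi$.
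\end{proof}

\section{Going to extremes in semialgebraic statistics}\label{sec:max}

We now show that the constraints in Theorem~\ref{thm:main} are sufficient. Consider nonnegative weights $p_{ij}=p_{ji}$ on the pairs in $X$, and set $p_{ii}=0$. Let $G$ be the graph on $X$ in which $i$ and $j$ are neighbors if $p_{ij}>0$. Its Laplacian $L$ acts on $x\in\RR^X$ by
$$
(Lx)_j\;=\;\sum_{m\in X}p_{jm}\,(x_j-x_m).
$$
The following maximum principle compares two extreme values of $x$. It makes no reference to a tree.

\begin{lem}\label{lem:max}
Let $G$ be connected, and let $A,B$ be nonempty proper subsets of $X$ with
\begin{equation}\label{eq:AB}
p_{jl}p_{km}\,\leq\,p_{jm}p_{kl}\qquad\text{for all distinct }\; j\in A,\; l\notin A,\; k\in B,\; m\notin B.
\end{equation}
If $\,Lx\geq0$ on $A$ and $\,Lx\leq0$ on $B$, then $\,\min_{j\in A}x_j\,\geq\,\max_{k\in B}x_k$.
\end{lem}

The sets $A$ and $B$ may overlap, and then $x$ is constant on $A\cap B$. This is why the lemma yields the equations of the model along with its inequalities.

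\begin{example}
In Example~\ref{ex:running}, we shall apply the lemma to $x=(0,\sigma_{13},\sigma_{23},\sigma_{33},\sigma_{34})$ with $A=\{1,2,3,4\}$ and $B=\{0,1,2,4\}$. The conclusion reads
$\,0\leq\sigma_{13}=\sigma_{23}=\sigma_{34}\leq\sigma_{33}$.
These are all the conditions on the third column of $\Sigma$. \hfill\qed
\end{example}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $a=\min_A x$ and $b=\max_B x$, and suppose that $a<b$. Define the disjoint sets
$$
D=\{\,l\notin A: x_l\leq a\,\}\qquad\text{and}\qquad U=\{\,m\notin B: x_m\geq b\,\}.
$$
Every $m\notin D$ has $x_m\geq a$, with equality only if $m$ lies in $J=\{j\in A:x_j=a\}$. For $j\in J$, the hypothesis $(Lx)_j\geq0$ says that
\begin{equation}\label{eq:balance}
\sum_{m\notin D}p_{jm}(x_m-a)\;\leq\;\sum_{l\in D}p_{jl}(a-x_l).
\end{equation}
If $j$ has no neighbor in $D$, then the right side is zero, so all neighbors of $j$ lie in $J$. This cannot happen for every $j\in J$, because $G$ is connected and $\emptyset\neq J\neq X$. Choose $j\in J$ with a neighbor in $D$. In (\ref{eq:balance}), keep only the terms with $m\in U$ on the left, and increase $a$ to $b$ on the right. This gives
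$$
0\;\leq\;\sum_{m\in U}p_{jm}(x_m-a)\;<\;\sum_{l\in D}p_{jl}(b-x_l).
$$
The same argument for $-x$, with $A$ and $B$ exchanged, gives $k\in B$ with $x_k=b$ and
$$
0\;\leq\;\sum_{l\in D}p_{kl}(b-x_l)\;<\;\sum_{m\in U}p_{km}(x_m-a).
$$
Multiplying these two inequalities, we obtain
$$
\sum_{l\in D}\,\sum_{m\in U}\,(p_{jm}p_{kl}-p_{jl}p_{km})\,(x_m-a)(b-x_l)\;<\;0.
$$
In each term the four indices are distinct, since $j\in A$, $l\notin A$, $k\in B$, $m\notin B$ and $x_l\leq x_j<x_k\leq x_m$. By (\ref{eq:AB}), each term is nonnegative. This is a contradiction.
\end{proof}

\begin{rem}
The connectivity step above comes from the usual maximum principle for harmonic functions on graphs \cite{DS}. Expanding a difference of products as a double sum of $2\times2$ minors is a standard device in total positivity \cite{Kar}. We have not seen Lemma~\ref{lem:max} itself in the literature.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
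One direction is Corollary~\ref{cor:necessary}. For the other, let $K$ be positive definite with nonnegative coordinates that satisfy (\ref{eq:meet}), and put $\Sigma=K^{-1}$. The graph $G$ is connected, since the form (\ref{eq:form}) would vanish on the indicator vector of a component not containing $0$.

Let $i,k\in\{1,\ldots,n\}$ be distinct, and let $v=\lca(i,k)$. We claim that
\begin{equation}\label{eq:column}
\sigma_{ij}\;\geq\;\max\{0,\sigma_{ik}\}\qquad\text{for all } j\in\de(v).
\end{equation}
Let $x=(0,\sigma_{i1},\ldots,\sigma_{in})\in\RR^X$. Deleting row and column $0$ from $L$ leaves $K$, and the entries of $Lx$ sum to zero. Hence $Lx=e_i-e_0$, a difference of two unit vectors. Let $w$ be the child of $v$ with $i\in\de(w)$, and put
$$
A=\de(v)\qquad\text{and}\qquad B=X\setminus\de(w).
$$
Since $0\notin A$ and $i\notin B$, we have $Lx\geq0$ on $A$ and $Lx\leq0$ on $B$. Every path in $\tilde T$ from $A$ to $X\setminus A$ passes through $v$, and so does every path from $B$ to $X\setminus B$. Thus (\ref{eq:meet}) implies (\ref{eq:AB}). As $0,k\in B$, Lemma~\ref{lem:max} gives (\ref{eq:column}).

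Now take any $j,l\in\de(v)$, possibly equal. The leaves $i$ and $k$ lie under different children of $v$. After exchanging them if necessary, we have $\lca(i,j)=v$. Applying (\ref{eq:column}) to the pairs $(i,k)$ and $(j,i)$, we get
$$
0\;\leq\;\sigma_{ik}\;\leq\;\sigma_{ij}\;\leq\;\sigma_{jl}.
$$
If also $\lca(j,l)=v$, then $\sigma_{ik}=\sigma_{jl}$ by symmetry. So $\Sigma$ lies in $\cL_T$, and the same inequalities show that $0\leq t_v\leq t_u$ for every inner vertex $v$ and every child $u$ of $v$. All edge lengths are therefore nonnegative, that is, $\Sigma\in\cL_{T,\geq}$.
\end{proof}

The trek method yields information beyond Theorem~\ref{thm:main}, namely the expansion of $p_{ij}\det\Sigma$ into monomials in the edge lengths \cite[Proposition 5.3]{SUZ}. We have not reproved that formula. The argument above shows that the description of the model does not depend on it.

\end{document}
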